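# Mind Your Steps: Optimizing Sampling Schedules for First-Order Diffusion Solvers Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The quality of few-step diffusion sampling depends strongly on the sampling schedule, the list of noise levels at which the denoiser is called. Schedules are often tuned on a surrogate, such as the KL upper bound (KLUB) of *Align Your Steps*. We ask whether the error of the output itself can be optimized efficiently, and show that in the worst case it cannot, unless P = NP. This holds when the data is an explicit mixture of product distributions on $\mathbb Z^d$ and the denoiser is exact and cheap to evaluate. Consider DDIM, Stochastic DDIM, or any first-order solver in the standard family between them. For every small $\delta>0$, it is NP-hard to tell whether some schedule of at most $d^{\delta}$ steps brings the rounded output within total variation $1/d$ of the data, or every schedule of at most $d^{1/2-\delta}$ steps leaves it at distance at least $1-1/d$. For Stochastic DDIM, the exponent $1/2$ is optimal under a posterior covariance condition that our instances satisfy. We also exhibit, with no complexity assumption, data on which Stochastic DDIM succeeds in $d^\delta$ steps but fails on every stationary point of the KLUB with at most $d^{1/2-\delta}$ steps. The instances consist of a uniform distribution on a cube and components of exponentially small weight, which turn the solver's discretization error into a computation on the schedule.

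## 1. Introduction

Diffusion models (DMs) generate data by calling a denoiser at a decreasing sequence of noise levels. When only a few calls are affordable, the choice of these levels matters a great deal. Sabour et al. (2024) made this choice an optimization problem. They showed that the best schedule depends on the data, computed it exactly for DDIM on an isotropic Gaussian, and proposed to minimize the KLUB, a Girsanov bound on the output error, in general. They also proved that the minimizers of the bound and of the error can differ.

This leaves a basic question: **how hard is it to find the schedule that is actually best?** The KLUB is a sum over consecutive steps, so minimizing it on a finite grid is a shortest-path problem. The output error has no such form. Still, one might hope that a better surrogate, or a better search, comes close to the optimum.

If the denoiser is an arbitrary neural network, hardness would say little, since a network can be programmed to check a password. We therefore study the ideal denoiser of an explicitly given distribution. Such a denoiser obeys Bayes' rule at every noise level. With infinitely fine steps it returns the data distribution, and anything else that it does must be driven by discretization error.

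We show that this error is enough to verify a Boolean formula. The iterates of a first-order solver are slightly too concentrated, by an amount that records the squared step sizes. Mixture components that are almost never seen in the data can read this record and steer the sampler.

**Contributions.**
*(i)* For the first-order solvers between DDIM and Stochastic DDIM, we prove that the number of steps needed for a given output error is NP-hard to approximate within a factor $d^{1/2-\delta}$, even with an exact denoiser.
*(ii)* For Stochastic DDIM, we show that the exponent $1/2$ is optimal on a class of inputs with controlled posterior covariance. On this class, a schedule that ignores the data has essentially the best worst-case approximation ratio.
*(iii)* We give data on which Stochastic DDIM needs more than $d^{1/2-\delta}$ steps on stationary points of the KLUB, although $d^\delta$ well-placed steps suffice.

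## 2. Background

**Forward process.** We use the convention of Karras et al. (2022). Let $x_0\sim p_{\rm data}$ and $\epsilon\sim\mathcal N(0,I_d)$, and let $p_t$ be the law of $x_0+t\epsilon$. The ideal denoiser is $D(x,t)=\mathbb E[x_0\mid x_0+t\epsilon=x]$.

**Solvers.** A $K$-step schedule is a real sequence $t_{\max}=t_1>\dots>t_{K+1}=t_{\min}$, indexed in the order of use. Sampling starts from $x_1\sim\mathcal N(0,t_{\max}^2I)$. With $\rho_k=t_{k+1}/t_k$ and independent standard Gaussians $z_k$, it iterates

$$x_{k+1}=\rho_k^{1+\lambda_k^2}x_k+\big(1-\rho_k^{1+\lambda_k^2}\big)D(x_k,t_k)+t_{k+1}\sqrt{1-\rho_k^{2\lambda_k^2}}\;z_k,\qquad \lambda_k\in[0,1]. \tag{1}$$

This is the family in App. A.3 of Sabour et al. (2024), taken from Cui et al. (2023), with $\lambda$ allowed to vary between steps. It gives DDIM for $\lambda_k\equiv0$ and Stochastic DDIM for $\lambda_k\equiv1$ (Song et al., 2021).

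**Signal-to-noise coordinates.** Put $\gamma_k=t_k^{-2}$, $Y_k=\gamma_kx_k$ and $m_k=D(x_k,t_k)$. Then (1) reads

$$Y_{k+1}=g_kY_k+\eta_km_k+\nu_kz_k,\qquad \eta_k=\gamma_{k+1}-g_k\gamma_k,\qquad \nu_k^2=\gamma_{k+1}-g_k^2\gamma_k,$$

where $g_k=\rho_k^{\lambda_k^2-1}\in[1,\sqrt{\gamma_{k+1}/\gamma_k}]$. We treat the initialization as step $0$, with $\gamma_0=0$, $Y_0=m_0=0$ and $g_0=1$. Unrolling gives

$$Y_k=\sum_{i<k}a_{ik}m_i+\sqrt{\gamma_k}\,\epsilon_k,\qquad a_{ik}=\eta_i\prod_{i<j<k}g_j,\qquad \epsilon_k\sim\mathcal N(0,I). \tag{2}$$

The weights $a_{ik}$ are nondecreasing in $k$. For $j\le k$ we have $\sum_{i<j}a_{ik}=\gamma_j\prod_{j\le l<k}g_l$, so

$$\sum_{i<k}a_{ik}=\gamma_k,\qquad \sum_{i<j}a_{ik}\le\sqrt{\gamma_j\gamma_k},\qquad \frac{\gamma_k-\gamma_j}2\le\sum_{j\le i<k}a_{ik}\le\gamma_k-\gamma_j. \tag{3}$$

**Data and error.** A *box* is the uniform distribution on the points $u+\sigma\odot\xi$ with $\xi\in\{\pm1\}^d$. We call $u$ its center, the entries of $\sigma\ge0$ its sides, and the points its vertices. A *box mixture* is a list of boxes with integer centers and sides, and weights proportional to $e^{w_j}$ for integers $w_j$. Its ideal denoiser has a closed form that costs $O(d)$ operations per box. Writing $\lfloor\cdot\rceil$ for coordinatewise rounding, with ties toward zero, we measure a schedule by

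$$\mathrm{err}=\mathrm{TV}\big(p_{\rm data},\mathrm{Law}\lfloor x_{K+1}\rceil\big)\qquad\text{and}\qquad \mathrm{KL}_{\rm out}=D_{\rm KL}\big(p_{t_{\min}}\,\|\,\mathrm{Law}(x_{K+1})\big).$$

**The KLUB.** Let $\mathrm{mmse}(\gamma)$ be the mean squared error of $D$ at $t=\gamma^{-1/2}$. Up to a constant factor, the objective of Sabour et al. (2024) with the ideal denoiser is

$$\mathrm{KLUB}=\frac12\sum_{k=1}^K\int_{\gamma_k}^{\gamma_{k+1}}\big(\mathrm{mmse}(\gamma_k)-\mathrm{mmse}(\gamma)\big)\,d\gamma \tag{4}$$

(Reeves & Pfister, 2025; Aghapour et al., 2026).

## 3. The Complexity of Optimizing Sampling Schedules

Sec. 3.1 identifies what the iterates record about the schedule, and Sec. 3.2 turns this into a hardness theorem. Sec. 3.3 treats the KLUB, and Sec. 3.4 gives a matching upper bound.

### 3.1 What a Solver Remembers About Its Schedule

The relevant statistic is the *clock* $R_k=\sum_{i<k}a_{ik}^2$. For Stochastic DDIM, it is the sum of the squared increments of $\gamma$. In general,

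$$R_{k+1}=g_k^2R_k+\eta_k^2,\qquad \gamma_k^2/k\le R_k\le\gamma_k^2. \tag{5}$$

**Lemma 3.1** (Proof in App. A.1). *Let $d=1$, let $p_{\rm data}$ be uniform on $\{\pm s\}$, and put $\varphi(y)=y\tanh(sy)/s$. For every schedule and all $\lambda_i\in[0,1]$, if $s^2\gamma_k\le1$, then*

$$\mathbb E\,\varphi(Y_k)=\gamma_k-s^2R_k\big(1+O(s^2\gamma_k)\big),$$

*with an absolute implied constant.*

An exact sampler would give $\mathbb E\varphi(Y_k)=\gamma_k$. The quantity $\varphi(Y_k)-\gamma_k$ is proportional to the derivative of the log-likelihood in $s$. So the iterates look as if they came from slightly smaller data, and $R_k$ says by how much. The error in the lemma is relative to $R_k$, which lets us detect very fine schedules.

### 3.2 The Hardness of Finding Optimal Schedules

**Theorem 3.2** (Proof in Apps. A.2–A.6). *Fix $\delta\in(0,1/4)$. There is a polynomial-time map from 3-CNF formulas $F$ to box mixtures on $\mathbb Z^d$, with endpoints $t_{\max}=\Theta(d^3)$ and $t_{\min}=\Theta(d^{-14})$, that has the following properties. The number of boxes and all integers describing them are polynomially bounded in $d$.*

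*(a) If $F$ is satisfiable, then for every sequence $\lambda_k\in[0,1]$ some schedule with at most $d^\delta$ steps has $\mathrm{err}\le1/d$. For Stochastic DDIM, it also has $\mathrm{KL}_{\rm out}\le1/d$.*

*(b) If $F$ is unsatisfiable, then for every sequence $\lambda_k\in[0,1]$ every schedule with at most $d^{1/2-\delta}$ steps has $\mathrm{err}\ge1-1/d$ and $\mathrm{KL}_{\rm out}\ge\log d$.*

*(c) There is a single box, depending on $F$ only through its number of variables, that is within total variation $e^{-d^c}$ of the mixture. Its KLUB differs from that of the mixture by at most $e^{-d^c}$ on every schedule. Here $c>0$ depends only on $\delta$.*

Part (b) covers all real noise levels, not only those on a candidate grid. It also covers optimizing the $\lambda_k$ together with the schedule. Applying the theorem with $\delta/2$ gives the following.

**Corollary 3.3.** *Fix $\delta>0$, a tolerance $\tau\in(0,1)$ and a solver of the form (1). Given a box mixture and endpoints, it is NP-hard to approximate the least number of steps achieving $\mathrm{err}\le\tau$ within a factor $d^{1/2-\delta}$. For Stochastic DDIM, the same holds for $\mathrm{KL}_{\rm out}\le\tau$.*

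The construction places almost all the mass on one cube, the *target*, and has four parts.

**Selection.** Slightly shrunken copies of the target are arranged in levels $q=1,2,\dots$, with log-weights near $-\beta q^2/2$. By Lemma 3.1, their log-posteriors are near $\beta(qR_k-q^2/2)$. The posterior therefore sits on the level closest to $R_k$, and the schedule decides which levels are visited.

**Memory.** The copies are displaced along a few extra coordinates. By (2), a visit leaves a trace there. A schedule writes down a truth assignment by visiting some levels and skipping others.

**Logic.** The log-odds of two boxes with equal sides is an affine function of these traces. We use such pairs to check that the assignment is consistent and satisfies each clause.

**Exit.** If all checks pass, one long step returns the sampler to the target. Otherwise a flag coordinate drifts away for good. A schedule could try to keep $R_k$ small and never leave the target, but by (5) this takes nearly $\sqrt d$ steps.

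### 3.3 The Cost of Minimizing the KLUB

By Theorem 3.2(c), the KLUB is essentially the same function whether or not a short good schedule exists. Its optimizers do miss such schedules. Call a schedule *stationary* if the derivatives of (4) in $t_2,\dots,t_K$ vanish. Global minimizers for a given $K$ are stationary, and so are the fixed points of exact coordinate descent.

**Theorem 3.4** (Proof in App. A.6). *Fix $\delta\in(0,1/4)$. For infinitely many $d$, there are a box mixture on $\mathbb Z^d$ and endpoints as in Theorem 3.2 for which Stochastic DDIM behaves as follows. Some schedule with at most $d^\delta$ steps has $\mathrm{err}\le1/d$ and $\mathrm{KL}_{\rm out}\le1/d$. Every stationary schedule with at most $d^{1/2-\delta}$ steps has $\mathrm{err}\ge1-1/d$ and $\mathrm{KL}_{\rm out}\ge\log d$.*

This theorem concerns the converged objective. It does not cover early-stopped runs, which Sabour et al. (2024) use in practice.

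### 3.4 The Exponent 1/2 Is Optimal

The next bound adapts the argument of Jiao et al. (2025), who treat a different noise variance, to solver (1). We include it to locate the threshold.

**Proposition 3.5** (Proof in App. A.7). *Let $p_{\rm data}$ have bounded support. Suppose that $\mathbb E\|\mathrm{Cov}(\epsilon\mid x_0+t\epsilon)\|_{\rm op}^4\le L^4$ for all $t\in[t_{\min}/e,t_{\max}]$, where $L\ge1$. Put $\Lambda=\log(t_{\max}/t_{\min})$. Stochastic DDIM on the geometric schedule with $K\ge\Lambda$ steps satisfies*

$$\mathrm{KL}_{\rm out}\le O\!\left(\frac{L^2d\Lambda^3}{K^2}\right)+\frac{\mathbb E\|x_0\|^2}{2t_{\max}^2}.$$

*The instances of Theorem 3.2 satisfy the hypothesis with $L=O(\log d)$.*

Consider the box mixtures with $L\le\log^2d$, $t_{\min}\le1/d$, $t_{\max}\ge d\max\|x_0\|$ and $t_{\max}/t_{\min}\le d^{17}$. This class contains our instances. For large $d$, Pinsker's inequality shows that the geometric schedule reaches any fixed tolerance on this class in $O(\sqrt d\log^{7/2}d)$ steps. It is therefore an $\tilde O(\sqrt d)$-approximation. Unless P = NP, no polynomial-time algorithm improves this worst-case ratio by a power of $d$.

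## 4. Related Work

**Surrogate objectives** include the ELBO (Watson et al., 2021), the KLUB, solver error bounds (Xue et al., 2024) and transport costs (Williams et al., 2024). Recent work relates schedules to the MMSE curve (Aghapour et al., 2026; Wainwright, 2026). Other methods tune sample quality directly, by gradients (Watson et al., 2022) or Bayesian optimization (Zhang et al., 2026). We know of no earlier hardness result for schedule selection. The closest precursor of Theorem 3.4 is App. A.3 of Sabour et al. (2024), which shows that the KLUB-optimal and KL-optimal schedules can differ, without quantifying the loss.

**Convergence theory** gives total variation rates $\tilde O(d/K)$ for general data (Li & Yan, 2024) and $\tilde O(L\sqrt d/K)$ under a relaxed smoothness condition (Jiao et al., 2025). The variance deficit behind Lemma 3.1 is known for Gaussian data (Sabour et al., 2024, App. A.1; Hurault et al., 2026). Our proof of the lemma uses the weak-error telescoping of Talay & Tubaro (1990). Query lower bounds such as that of Xun & Price (2026) concern an unknown distribution with approximate scores. Here the distribution is known and the scores are exact.

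**Computational hardness** for DMs has been studied for posterior sampling (Gupta et al., 2024) and for distributions whose denoiser is believed to be intractable (Montanari & Vu, 2025). Liu (2025) simulates counter machines with a diffusion whose drift need not be a score, and shows that exact scores have limited computational power in the continuous limit. Our construction shares the idea of storing registers in coordinates, but it uses an exact score and draws its power from the discretization.

## 5. Conclusions and Future Work

For the first-order solvers (1), an exact denoiser of a simple, known distribution already makes schedule optimization NP-hard to approximate. Unless P = NP, a near-optimality guarantee for an efficient schedule optimizer therefore needs further assumptions on the data. By Theorem 3.2(c), being exponentially close to a benign distribution is not enough.

These are worst-case results. They rely on components of exponentially small weight and do not predict failure on images. It remains open whether hardness persists when all weights are inverse polynomial, whether it extends to multistep solvers, and whether richer data classes raise the exponent from $1/2$ to $1$.

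## A. Theoretical Details

### A.1 The Bias on Two-Point Data

Here $m_j=s\tanh(sY_j)$, so $Y_{j+1}=T_j(Y_j)+\nu_jz_j$ with $T_j(y)=g_jy+\eta_js\tanh(sy)$. Put $r^2=s^2\gamma_k\le1$.

Let $X$ be uniform on $\{\pm s\}$, and let $Y_i^*=\gamma_iX+\sqrt{\gamma_i}\,\epsilon$ and $m^*=\mathbb E[X\mid Y_i^*]=s\tanh(sY_i^*)$. Let $V_i$ be the mean of $\varphi(Y_k)$ when the solver is started at index $i$ from $Y_i^*$. Then $V_0=\mathbb E\varphi(Y_k)$ and $V_k=\mathbb E[XY_k^*]/s^2=\gamma_k$.

Fix $i<k$. Let $Z(\zeta)$ be the value of $Y_k$ when $Y_{i+1}=\zeta+\nu_iz_i$, and put $\psi(\zeta)=\mathbb E\varphi(Z(\zeta))$. Since $g_iY_i^*+\eta_iX+\nu_iz_i$ has the law of $Y_{i+1}^*$,

$$V_{i+1}-V_i=\mathbb E\big[\psi(g_iY_i^*+\eta_iX)-\psi(g_iY_i^*+\eta_im^*)\big]=\tfrac12\eta_i^2\,\mathbb E\big[(X-m^*)^2\psi''(\zeta)\big].$$

Here $\zeta$ lies between the two arguments. The linear term vanishes because $m^*$ is a conditional mean.

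Let $P=\prod_{i<j<k}g_j$. We have $g_j\le T_j'\le g_j(1+s^2\eta_j)$, $|T_j''|\le\eta_js^3$ and $\sum_{j<k}\eta_j\le\gamma_k$. Hence $P\le Z'\le Pe^{r^2}$. Since every $T_j'\ge1$, we also have $\partial Y_j/\partial\zeta\le Z'$, and so

$$|Z''|=Z'\,\Big|\sum_{i<j<k}\frac{T_j''}{T_j'}\frac{\partial Y_j}{\partial\zeta}\Big|\le sr^2(Z')^2.$$

Moreover $|\varphi'(y)|\le2|y|$ and $\varphi''(y)=2+O(s^2y^2)$. Therefore

$$\psi''(\zeta)=\mathbb E[\varphi''(Z)(Z')^2+\varphi'(Z)Z'']=P^2\big(2+O(r^2+s^2\,\mathbb E Z(\zeta)^2)\big).$$

The variable $Z(\zeta)$ is the sum of $P\zeta$, a drift bounded by $s\gamma_k\le\sqrt{\gamma_k}$, and a centered Gaussian of variance at most $\gamma_k$. For our $\zeta$, we have $P|\zeta|\le s\gamma_k+\sqrt{\gamma_k}|\epsilon|$. Thus $\psi''(\zeta)=P^2(2+O(r^2(1+\epsilon^2)))$.

Finally, $(X-m^*)^2\le4s^2$ and $\mathbb E(X-m^*)^2=s^2(1+O(r^2))$. Since $\eta_iP=a_{ik}$, we get $V_{i+1}-V_i=s^2a_{ik}^2(1+O(r^2))$. Summing over $i$ proves Lemma 3.1. ∎

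### A.2 The Construction

**Parameters.** Fix an integer $\kappa\ge5$. Let $F$ have variables $v_1,\dots,v_n$ and distinct clauses. By padding, $n$ is even and large in terms of $\kappa$. Set

$$B=n^{10},\quad U=B^\kappa,\quad G=U^2,\quad N=G^2/B,\quad M=B^{40}U^8,\quad d=2M+4n+1,$$

$$s=B^{-2}U^{-1},\quad \theta=B^{-21}U^{-4},\quad \theta'=B^{-34}U^{-6},\quad s'=s\sqrt{\theta B},\quad \alpha=B/U,\quad \beta=B^{11}.$$

These choices give

$$\theta Ms^4=\beta,\qquad \theta\sqrt M=B^{-1},\qquad \theta'Ms^2=B^2,\qquad s^2G=B^{-4},\qquad \alpha^2G=B^2.$$

For $\kappa$ large in terms of $\delta$, we have $2n+3\le d^\delta$ and $d^{1/2-\delta}<N$. Until App. A.6 we consider schedules with $K<N$ steps.

We build the mixture on the lattice $M^{-1}\mathbb Z^d$, with $\gamma_1=d^{-4}$ and $\gamma_{K+1}=d^{30}$, and round to that lattice. Multiplying space and noise levels by $M$ gives the instance of Theorem 3.2, since (1) is scale equivariant.

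**Coordinates.** There are two blocks, I and II, of $M$ coordinates each. The other $4n+1$ are *control* coordinates: a flag with unit vector $\mathbf f$, and two coordinates $\mathbf p_\ell,\mathbf c_\ell$ for each literal $\ell$. We write $Y^{\mathbf f}$ for $\langle\mathbf f,Y\rangle$, and so on. Number the literals by $\iota(v_j)=j$ and $\iota(\neg v_j)=n+j$.

**Boxes.** All centers are supported on the control coordinates, where all sides are zero. A box of level $0$ has side $s$ on block I and side $0$ on block II. A box of level $q\ge1$ has sides $s(1-q\theta)$ and $s'$ on the two blocks. The one exception is the *net*, which we count as level $0$ but which has sides $s(1-\theta')$ and $0$. The log-weight of a box is its offset minus $\beta q^2/2$.

| Box | Level | Center | Offset |
|---|---|---|---|
| target | $0$ | $0$ | $0$ |
| shadow | $0$ | $\alpha\mathbf f$ | $-B$ |
| net | $0$ | $\mathbf f$ | $-B$ |
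| catcher | $1$ | $B^3\alpha\mathbf f$ | $0$ |
| propose($\ell$) | $1+\iota(\ell)$ | $\mathbf f+B^5\mathbf p_\ell$ | $0$ |
| commit($\ell$) | $2n+1+\iota(\ell)$ | $\mathbf f+B^4\mathbf c_\ell$ | $0$ |
| low($\ell$) | $2n+1+\iota(\ell)$ | $\mathbf f-B^4\mathbf p_\ell$ | $3B^9/n^2$ |
| high($\ell$) | $2n+1+\iota(\ell)$ | $\mathbf f+B^4\mathbf p_{\neg\ell}$ | $-B^9/n^2$ |
| accept | $4n+2$ | $-B^3\mathbf f$ | $0$ |
| clause($C$) | $4n+2$ | $\mathbf f-B^3\sum_{\ell\in C}\mathbf c_\ell$ | $B^7/n^2$ |
| timer | $4n+2$ | $\mathbf f$ | $-n^2B^6$ |

The boxes other than the target have total probability $\omega\le\mathrm{poly}(n)e^{-B}$.

**Posterior.** At step $k$, box $j$ has posterior weight $\pi_k(j)\propto e^{S_k(j)}$, where

$$S_k(j)=w_j+\langle u_j,Y_k\rangle-\frac{\gamma_k}2\|u_j\|^2+\sum_l\Big[\log\cosh(\sigma_{jl}Y_{k,l})-\frac{\gamma_k}2\sigma_{jl}^2\Big].$$

The denoiser is $m_k=\sum_j\pi_k(j)\big(u_j+\sigma_j\odot\tanh(\sigma_j\odot Y_k)\big)$. Let $\Phi_k(j)$ be the sum over $l$ above, minus the same sum for the target.

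Call $j$ *active* at step $k$ if $\pi_k(j)\ge e^{-n}$. A box is inactive whenever another box has a value of $S_k$ that is larger by more than $n$. All parameters are polynomial in $n$, so inactive boxes contribute at most $e^{-n/2}$ in total to any coordinate of $m_k$, or of the sum in (2).

**The good event.** For $l\in\mathrm I$, let $\bar Y_{k,l}$ be the process of Lemma 3.1 driven by the same noise as $Y_{k,l}$. Let $\mathcal E$ be the event that the following hold for all $k\le K+1$.

1. $|\epsilon_{k,l}|\le n$ for every coordinate $l$.
2. The sums $\sum_{l\in\rm II}\epsilon_{k,l}^2$ and $\sum_{l\in\rm I}\epsilon_{k,l}\tanh(s\sqrt{\gamma_k}\epsilon_{k,l})$ are within $n\sqrt M$ of their means.
3. If $s^2\gamma_k\le1$, then $\sum_{l\in\rm I}\varphi(\bar Y_{k,l})/\gamma_k$ is within $n\sqrt M$ of its mean.

Each sum has $M$ i.i.d. terms of bounded sub-exponential norm. For the last one, this follows from $0\le\varphi(\bar Y_{k,l})\le2\gamma_k(1+\epsilon_{k,l}^2)$. Bernstein's inequality and a union bound give $\mathbb P(\mathcal E)\ge1-e^{-n}$.

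On $\mathcal E$, if $s^2\gamma_k\le1$, then (2) bounds all block coordinates of $Y_k$ and $\bar Y_k$ by $2n\sqrt{\gamma_k}$.

### A.3 Reading the Clock and the Registers

**Lemma A.1.** *On $\mathcal E$, if $s^2\gamma_k\le2/B$, then a box of level $q\ge1$ has*

$$\Phi_k=q\beta R_k\big(1+O(1/B)\big)+o(1).$$

*If $\gamma_k\le n^3$, a box of level $q\ge0$ can be active only when $|R_k-q|\le2/3$ or $q=4n+2<R_k$.*

*Proof.* Write $\gamma=\gamma_k$, and start with block I. For $\sigma\le s$,

$$|\sigma\tanh(\sigma y)-s\tanh(sy)|\le2s(s-\sigma)|y|,$$

and every box has $s-\sigma\le5n\theta s$. So by (2), $\Delta=\max_{i\le k}|Y_{i,l}-\bar Y_{i,l}|$ satisfies $\Delta\le\gamma\big(s^2\Delta+O(n^2\theta s^2\sqrt\gamma)\big)$. Hence $\Delta=O(n^2\theta s^2\gamma^{3/2})$. Combining this with $|\varphi'(y)|\le2|y|$, Lemma 3.1 and item 3 gives

$$\sum_{l\in\rm I}\big(\varphi(Y_{k,l})-\gamma\big)=-Ms^2R_k\big(1+O(1/B)\big)+O\big(n\gamma\sqrt M+n^3\theta Ms^2\gamma^2\big).$$

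The function $u\mapsto\log\cosh\sqrt u$ has bounded second derivative on $[0,\infty)$. Put $v=s^2-s^2(1-q\theta)^2=2q\theta s^2(1+O(n\theta))$. By Taylor's formula, block I contributes

$$-\frac v2\sum_{l\in\rm I}\big(\varphi(Y_{k,l})-\gamma\big)+O(v^2Mn^4\gamma^2)=q\beta R_k\big(1+O(1/B)\big)+O\big(n^2\theta\sqrt M+n^6\theta^2M\big).$$

The last term is $o(1)$.

On block II, $|m_{i,l}|\le s'^2|Y_{i,l}|$, so $|Y_{k,l}-\sqrt\gamma\epsilon_{k,l}|\le2ns'^2\gamma^{3/2}$. By item 2 and $s'^2\gamma\le2\theta$, this block contributes

$$\frac{s'^2}2\sum_{l\in\rm II}(Y_{k,l}^2-\gamma)+O(s'^4Mn^4\gamma^2)=O\big(n\theta\sqrt M+n^4\theta^2M\big)=o(1).$$

This proves the first claim.

Now let $\gamma\le n^3$, so that $R_k\le n^6$. The block I calculation with $q=\theta'/\theta$ gives $\Phi_k(\text{net})=o(1)$. The offsets and the terms involving centers are $O(B^{10}n^3)$. Hence a box of level $q$ has

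$$S_k-S_k(\text{target})=\beta(qR_k-q^2/2)+o(\beta).$$

All levels $0,\dots,4n+2$ are occupied. Outside the stated range, a neighbouring level wins by at least $\beta/6-o(\beta)$. ∎

Define the *dose* of box $j$ by $W_k(j)=\sum_{1\le i<k}a_{ik}\pi_i(j)$. Doses are nondecreasing in $k$ and sum to at most $\gamma_k$. On $\mathcal E$, for $\gamma_k\le n^3$, (2) gives

$$Y_k^{\mathbf f}=O(B^3n^3),\quad Y_k^{\mathbf p_\ell}=B^5W_k(\text{propose}(\ell))+O(B^4n^3),\quad Y_k^{\mathbf c_\ell}=B^4W_k(\text{commit}(\ell))+O(B^3n^3).$$

Boxes on the same level $q\ge1$ have the same $\Phi_k$. Therefore, for $\gamma_k\le n^3$,

$$\begin{aligned}
S_k(\text{low}(\ell))-S_k(\text{commit}(\ell))&=B^9\big[3n^{-2}-W_k(\text{propose}(\ell))+O(n^{-7})\big],\\
S_k(\text{high}(\ell))-S_k(\text{commit}(\ell))&=B^9\big[W_k(\text{propose}(\neg\ell))-n^{-2}+O(n^{-7})\big],\\
S_k(\text{clause}(C))-S_k(\text{accept})&=B^7\Big[n^{-2}-\sum_{\ell\in C}W_k(\text{commit}(\ell))+O(n^{-7})\Big].
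\end{aligned}\tag{6}$$

For every $k$, we have the exact identity

$$S_k(\text{timer})-S_k(\text{accept})=-n^2B^6+(B^3+1)Y_k^{\mathbf f}+\frac{\gamma_k}2(B^6-1). \tag{7}$$

Every box except accept has its flag coordinate in $[0,1]$. So on $\mathcal E$, as long as accept has been inactive at all earlier steps,

$$-1-n\sqrt{\gamma_k}\le Y_k^{\mathbf f}\le\gamma_k+n\sqrt{\gamma_k}. \tag{8}$$

### A.4 Satisfiable Formulas

Fix a satisfying assignment. Let $q_1<\dots<q_{2n+1}$ be the levels of propose($\ell$) and commit($\ell$) for the $n$ true literals, followed by $4n+2$. By (5) and continuity, we can choose $\gamma_2<\dots<\gamma_{2n+2}$ successively so that $R_{k+1}=q_k$. We finish with $\gamma_{2n+3}=d^{10}$ and $\gamma_{2n+4}=d^{30}$, so $K=2n+3$.

By (5), $\gamma_k\le4n$ for $k\le2n+2$. By (3), $\gamma_{k+1}-\gamma_k\le2\eta_k$. So for $1\le k\le2n+1$,

$$1\le R_{k+1}-R_k\le\frac{\gamma_{k+1}-\gamma_k}{\gamma_k}R_k+\eta_k^2\le2\eta_k\gamma_k+\eta_k^2\le12n\,\eta_k.$$

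**Passing the checks.** Work on $\mathcal E$. By Lemma A.1, only level $0$ is active at step $1$, and only level $q_k$ is active at step $k+1$. Thus propose($\ell$) receives a dose of at least $1/(13n)$ for true $\ell$, and an exponentially small dose for false $\ell$.

By (6), each commit($\ell$) with $\ell$ true is then the only active box at its step, and it receives a dose of at least $1/(13n)$. By (6)–(8), accept is the only active box at step $2n+2$.

**Returning to the target.** Let $x=x_K$. By (2) and (3), $\|x-m_{2n+2}\|_\infty\le d^{-4}$. So the control part of $x$ is within $2d^{-4}$ of $-B^3\mathbf f$ in each coordinate. On block II, $|m_{2n+2,l}|\le4n^{3/2}s'^2$, so $|x_l|\le s'/4$.

Let $\mathrm{dist}_j$ be the distance from $x$ to the nearest vertex of box $j$. Since $\log\cosh y=|y|+O(1)$ and $|w_j|\le d$,

$$S_K(j)=\tfrac12d^{10}\big(\|x\|^2-\mathrm{dist}_j^2\big)+O(d).$$

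We bound $\mathrm{dist}_j^2-\mathrm{dist}_{\rm target}^2$ from below, one group of coordinates at a time. The control coordinates contribute at least $\|u_j\|^2+2B^3u_j^{\mathbf f}-d^{-3}$. Block I, with side $\sigma\le s$, contributes at least $-2Ms(s-\sigma)$. Block II contributes at least $Ms'^2/2$ if the level is positive. The total is therefore at least

- $2B^3\alpha-d^{-3}$ for the shadow,
- $2B^3-2B^2$ for the net,
- $\theta Ms^2(B/2-2q)-B^6-1$ for a box of level $q\ge1$.

All three exceed $1/d$. So the target is the only active box at step $K$.

**Reaching a vertex.** For $l\in\rm I$, the coordinate $m_{k,l}$ has the sign of $Y_{k,l}$, so $|g_kY_{k,l}+\eta_km_{k,l}|\ge g_k|Y_{k,l}|$. The probability $\mathbb P(|v+\nu_kz|\le y)$ is nonincreasing in $|v|$. By induction, $|Y_{k,l}|$ stochastically dominates $|\mathcal N(0,\gamma_k)|$. Hence $\mathbb P(s|Y_{K,l}|\le n)\le n/(sd^5)\le d^{-4}$.

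By a union bound, with probability at least $1-d^{-2}$, the event $\mathcal E$ holds and $m_K$ is within $2e^{-n/2}$ of a target vertex in sup norm. The last step is $x_{K+1}=\mu+(\nu_K/\gamma_{K+1})z_K$. Its mean $\mu$ is a convex combination of $m_K$ and $x_K$, with weight at most $d^{-10}$ on $x_K$, and its noise has standard deviation at most $d^{-15}$. So the output rounds to a target vertex with probability at least $1-2d^{-2}$.

The law of the sampler is invariant under sign changes on block I. Given that the rounded output is a target vertex, it is therefore uniform among them. Thus $\mathrm{err}\le2d^{-2}+\omega\le1/d$.

**The KL bound.** For Stochastic DDIM, the weight on $x_K$ is $d^{-20}$ and the last noise variance is $v=d^{-30}(1-d^{-20})$. Let $A$ be the event that $\mu$ is within $2d^{-19}$ of a target vertex $V$ in sup norm. Then $\mathbb P(A)\ge1-d^{-2}$, and by symmetry $V$ is uniform given $A$.

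The output law is at least $\mathbb P(A)\,\mathbb E[\mathcal N(\mu,vI)\mid A]$. By joint convexity, the KL divergence of the noised target from the output law is at most

$$-\log\mathbb P(A)+\mathbb E\big[D_{\rm KL}\big(\mathcal N(V,d^{-30}I)\,\|\,\mathcal N(\mu,vI)\big)\mid A\big]=O(d^{-2}).$$

For any other noised box, the same argument gives the bound $\mathrm{poly}(d)$. Convexity in the first argument yields $\mathrm{KL}_{\rm out}\le O(d^{-2})+\omega\,\mathrm{poly}(d)\le1/d$. This proves Theorem 3.2(a). ∎

### A.5 Unsatisfiable Formulas

**Lemma A.2.** *On $\mathcal E$, suppose that accept is inactive at every step with $\gamma_k\le n^3$. Then $x_{K+1}$ does not round to a target vertex.*

*Proof.* For $\gamma_k>n^3$, (7) and (8) show inductively that the timer beats accept by at least $B^6\gamma_k/4$. So accept is never active, and (8) holds for all $k$.

Let $a$ be the first index with $\gamma_a\ge G$, and put $\mathcal W=\{k\ge a:\gamma_k\le(1+B^{-2})\gamma_a\}$. We first show that the target and the shadow are both inactive for $k\in\mathcal W$. Write $\gamma=\gamma_k$.

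*Case 1: $\gamma_a\le B^3G$.* Then $s^2\gamma\le2/B$, so Lemma A.1 applies. By (5), $R_k\ge\gamma^2/N=B(\gamma/G)^2$. Using (8), the catcher beats both boxes by at least

$$\frac\beta2R_k-\beta-B^3\alpha(1+n\sqrt\gamma)-\frac{B^6\alpha^2\gamma}2\ \ge\ \frac{\beta B}2\Big(\frac\gamma G\Big)^2-\beta-B^8\frac\gamma G\ >\ n.$$

*Case 2: $\gamma_a>B^3G$.* Let $l\in\rm I$. Steps $i<a$ have $|m_{i,l}|\le2ns^2\sqrt G=2nsB^{-2}$. Steps $a\le i<k$ have $|m_{i,l}|\le s$ and, by (3), total weight at most $B^{-2}\gamma$. Hence

$$|Y_{k,l}-\sqrt\gamma\,\epsilon_{k,l}|\le3nB^{-2}s\gamma. \tag{9}$$

Since $s^2\gamma\ge1/B$, Gaussian integration by parts gives

$$\mathbb E\big[\sqrt\gamma\,\epsilon\tanh(s\sqrt\gamma\,\epsilon)\big]=s\gamma\big(1-\mathbb E\tanh^2(s\sqrt\gamma\,\epsilon)\big)\le s\gamma\Big(1-\frac1{2B}\Big).$$

The map $y\mapsto y\tanh(sy)$ is $2$-Lipschitz, and $y\tanh(\sigma y)$ is nondecreasing in $\sigma$. With (9) and item 2, we obtain

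$$\Phi_k(\text{net})=\int_{s(1-\theta')}^s\sum_{l\in\rm I}\big(\gamma\sigma-Y_{k,l}\tanh(\sigma Y_{k,l})\big)\,d\sigma\ \ge\ \theta'Ms^2\gamma\Big(\frac1{2B}-\theta'-\frac{6n}{B^2}-\frac{n\sqrt B}{\sqrt M}\Big)\ \ge\ \frac{B\gamma}3.$$

By (8), the offsets and centers cost the net at most $\gamma$ against either the target or the shadow. So both are inactive in this case too.

If $K+1\in\mathcal W$, we are in Case 2. Then (9) gives $|x_{K+1,l}|\le s/2$ on block I, and the output does not round to a target vertex.

Otherwise, let $b=1+\max\mathcal W$. We show by induction that, for $k\ge b$, the target is inactive and $Y_k^{\mathbf f}\ge\frac34\alpha\gamma_k$. By (3), the steps in $\mathcal W$ carry at least a fraction $1/(4B^2)$ of the weight $\sum_{i<b}a_{ik}$. At these steps every active box has flag at least $B^3\alpha$. At steps $b\le i<k$, every active box has flag at least $\alpha$, by the induction hypothesis. At all other steps, active boxes have nonnegative flag. Thus

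$$Y_k^{\mathbf f}\ge\alpha\gamma_k-1-n\sqrt{\gamma_k}\ge\tfrac34\alpha\gamma_k,$$

where we used $\alpha\sqrt{\gamma_k}\ge B$. It follows that

$$S_k(\text{shadow})-S_k(\text{target})=-B+\alpha Y_k^{\mathbf f}-\tfrac12\alpha^2\gamma_k\ge B^2/4-B>n,$$

which closes the induction. At $k=K+1$, the flag of the output is at least $3\alpha/4>1/M$, while the target has flag $0$. ∎

**Proof of Theorem 3.2(b).** Work on $\mathcal E$, and consider only steps with $\gamma_k\le n^3$. By (6),

$$\text{commit}(\ell)\text{ active at step }k\ \Longrightarrow\ W_k(\text{propose}(\ell))>2n^{-2}>W_k(\text{propose}(\neg\ell)). \tag{10}$$

Doses never decrease, so commit($\ell$) and commit($\neg\ell$) cannot both be active, even at different steps. The literals whose commit box is ever active therefore form a consistent partial assignment.

If accept is active, then by (6) each clause has total commit dose at least $1/(2n^2)$. So each clause contains one of these literals, and $F$ is satisfiable.

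For unsatisfiable $F$, Lemma A.2 thus applies throughout $\mathcal E$. The output rounds to a target vertex with probability at most $e^{-n}$, and $\mathrm{err}\ge1-\omega-e^{-n}\ge1-1/d$. The same event has probability $1-o(1)$ under $p_{t_{\min}}$. Data processing gives $\mathrm{KL}_{\rm out}\ge(1-o(1))n-\log2\ge\log d$. ∎

### A.6 The KLUB Misses the Short Schedule

We use the identity $H(\gamma):=-\mathrm{mmse}'(\gamma)=\mathbb E\|\mathrm{Cov}(x_0\mid x_0+\gamma^{-1/2}\epsilon)\|_F^2$ (see Benton et al., 2024). It turns (4) into

$$\mathrm{KLUB}=\frac12\sum_k\int_{\gamma_k}^{\gamma_{k+1}}(\gamma_{k+1}-\gamma)H(\gamma)\,d\gamma.$$

**Proof of Theorem 3.2(c).** For the target alone, this function is

$$H_0(\gamma)=Ms^4\,\mathbb E\,\mathrm{sech}^4(s^2\gamma+s\sqrt\gamma\,\epsilon).$$

The posterior covariances under the mixture and under the target differ by at most $\mathrm{poly}(n)$ times the posterior weight of the other boxes. That weight has mean $\omega$. The two laws of the observation differ by at most $\omega$ in total variation. Hence $|H-H_0|\le\mathrm{poly}(n)e^{-B}$, uniformly in $\gamma$.

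So the two KLUBs differ by at most $e^{-n}$ on every schedule. Since $\omega\le e^{-n}$ and $n\ge d^c$, part (c) follows. ∎

**Proof of Theorem 3.4.** Take $F=v_1\wedge\dots\wedge v_n$. Theorem 3.2(a) provides the short schedule.

Now take a stationary schedule with $K<N$, and put $\Delta_k=\gamma_{k+1}-\gamma_k$. Stationarity means

$$\Delta_kH(\gamma_k)=\int_{\gamma_{k-1}}^{\gamma_k}H(\gamma)\,d\gamma,\qquad 2\le k\le K.$$

The function $u\mapsto\mathbb E\,\mathrm{sech}^4(u+\sqrt u\,\epsilon)$ is Lipschitz and equals $1$ at $u=0$. So for $\gamma_k\le n^3$,

$$\Delta_k/\Delta_{k-1}=\exp\big(O(s^2\Delta_{k-1}+e^{-n})\big).$$

The exponents sum to $O(s^2n^3+Ne^{-n})=o(1)$. Hence all the $\Delta_k$ with $k\ge1$ and $\gamma_k\le n^3$ agree up to a factor $1+o(1)$. For Stochastic DDIM, $a_{ik}=\Delta_i$ and $R_{k+1}=R_k+\Delta_k^2$.

Suppose that, on $\mathcal E$, accept is active at a step with $\gamma_k\le n^3$. Then each commit($v_j$) was active at an earlier step $k_j$. By (10), propose($v_1$) and propose($v_4$) were active before that. Their levels are $2$ and $5$. By Lemma A.1, the clock took a value in $[4/3,8/3]$ and a later one in $[13/3,17/3]$. So one increment has $\Delta_k^2\le13/3$, and therefore $\Delta_k\le3$ whenever $\gamma_k\le n^3$.

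Consider the steps with $R_k\in[n+2,2n+1]$. By Lemma A.1, they precede every $k_j$, and only the boxes propose($\neg v_j$) are active at them. Over these steps $\sum\Delta_k^2\ge n-10$, so $\sum\Delta_k\ge(n-10)/3$. Hence some propose($\neg v_j$) has dose at least $1/4$ at step $k_j$. This contradicts (10).

Lemma A.2 therefore applies throughout $\mathcal E$, and the bounds follow as in App. A.5. ∎

### A.7 The Geometric Schedule

We follow the device of Jain & Zhang (2025) and Jiao et al. (2025). Let $h=\Lambda/K\le1$, and consider a step from $b$ to $a=e^{-h}b$. Put $a'=a^2/b$.

The Stochastic DDIM update is one Euler step, from $b$ to $a'$, of the probability flow ODE

$$\dot x=\bar\epsilon:=\mathbb E[\epsilon\mid x_0+t\epsilon=x],$$

followed by Gaussian noise of variance $a^2-a'^2$. The exact flow followed by the same noise maps $p_b$ to $p_a$. By the chain rule, $\mathrm{KL}_{\rm out}$ is at most $\mathbb E\|x_0\|^2/(2t_{\max}^2)$ plus the sum over steps of

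$$\frac{\mathbb E\|\text{Euler step}-\text{exact flow}\|^2}{2(a^2-a'^2)},$$

where both start from $p_b$.

Let $\Sigma=\mathrm{Cov}(\epsilon\mid x)$. Differentiating the posterior mean along the flow gives

$$t\ddot x=\mathrm{Cov}(\epsilon,\|\epsilon\|^2\mid x)-\Sigma\bar\epsilon.$$

By Cauchy–Schwarz,

$$\mathbb E\|t\ddot x\|^2\le2\,\mathbb E\big[\|\Sigma\|_{\rm op}(\|\epsilon\|^2-d)^2\big]+2\,\mathbb E\big[\|\Sigma\|_{\rm op}^2\|\epsilon\|^2\big]=O(L^2d).$$

So each numerator is $O(h^4b^2L^2d)$, while each denominator is of order $hb^2$. Summing over the $K$ steps gives $O(L^2d\Lambda^3/K^2)$.

For our instances, bound $\Sigma$ by the posterior second moment of $\epsilon$ about $\mathbb E[\epsilon\mid x,\text{target}]$. The contribution of the target is diagonal, with entries at most $\mathbb E[\max_l\epsilon_l^2\mid x]$. For $t\ge t_{\min}/e$, the other boxes contribute at most $\mathrm{poly}(d)$ times their posterior weight. Thus

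$$\mathbb E\|\Sigma\|_{\rm op}^4=O(\log^4d)+\omega\,\mathrm{poly}(d),$$

and $L=O(\log d)$. This proves Proposition 3.5. ∎
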